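\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cI}{\mathcal{I}}
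\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\wh}{\widehat}
\newcommand{\FM}{\texttt{FisherMatch}}
\newcommand{\OM}{\texttt{OmniMatch}}

\begin{document}

\title{Asymptotically optimal graph matching without edge correlation (with or without seeds)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We determine the best possible probability of perfectly matching $m$ conditionally independent $d$-dimensional Random Dot Product Graphs with common latent positions. If $u$ of the $n$ vertices are unseeded, this probability is $\exp(-\kappa u^2/n^{d/2})+o(1)$, where $\kappa$ is an explicit integral involving the latent density and the Fisher information. A polynomial-time algorithm, \FM{}, attains it for every number $s$ of seeds. In particular, no seeds are needed when $d\geq5$. The earlier guarantee, proved by Qi, Andersson, Viechnicki and Lyzinski for their \OM{} algorithm under the same assumptions, required $u=s^\alpha$ with $\alpha<\min(2,d/4)$. Our formula extends to sparse graphs and to graphs in which only the edges at seeds are observed. We also show that least-squares \OM{} is asymptotically perfect exactly when $u=o(s^{d/4})$, and we give a stronger guarantee for the version of its objective that uses all edges.
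\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

Networks are often measured several times on one population, as with repeated brain scans or with social ties recorded on different platforms. A vertex-by-vertex comparison of such networks requires the correspondence between their vertex sets. Graph matching is the task of recovering this correspondence when some or all of it has been lost. Vertices whose correspondence is given are called seeds.

Most matching theory assumes that individual edges are correlated across the graphs. Qi, Andersson, Viechnicki and Lyzinski \cite{qavl} showed that shared latent positions can replace this assumption. They considered $m$ conditionally independent Random Dot Product Graphs (RDPGs) in dimension $d$, with $s$ seeds and $u$ unseeded vertices. Their Theorem 1 bounds the failure probability of the least-squares form of their algorithm \OM{}, for large $s$, by
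\begin{equation}\label{eq:old}
C m^{d/2}u^2\frac{\log^{2d}(ms)}{s^{d/2}}+C\frac{mu}{s^2},
\end{equation}
with $C$ depending on the latent distribution and on $m$. However large $d$ is, this asks for more than $\sqrt n$ seeds among the $n=s+u$ vertices. The theorem has no converse, and it leaves open what can be gained from the edges among the unseeded vertices.

In this paper we find the optimal probability of perfect matching in this model, under the assumptions of \cite{qavl}. It equals
\[
\exp\big(-\kappa\,u^2/n^{d/2}\big)+o(1)
\]
for an explicit constant $\kappa$, and a polynomial-time algorithm attains it for every $s\geq0$ (Theorem \ref{thm:main}). Thus perfect matching needs no seeds when $d\geq5$, and it needs all but $o(n^{d/4})$ vertices to be seeds when $d\leq4$. For $d=4$ and no seeds, the optimal probability has a limit strictly between $0$ and $1$. We also sharpen the analysis of \OM{} itself (Theorem \ref{thm:omni}). We replace (\ref{eq:old}) by $Cu^2(\log m/s)^{d/2}$ with $C$ free of $m$, and we analyze the objective that uses all edges, which \cite{qavl} left for future work.

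Section \ref{sec:model} sets out the model and the embeddings, and Section \ref{sec:prior} reviews earlier work. Section \ref{sec:alg} presents \FM{} and the theorems. Section \ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\vspace{2mm}
\noindent\textbf{Notation:} We use $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_d(\cdot)$ for the $d$-th largest singular value, and $\cO_d$ for the orthogonal group. An event holds with high probability (w.h.p.) if its probability tends to $1$.

\subsection{Random Dot Product Graphs and Their Embeddings}\label{sec:model}

We work with the joint form of the RDPG of \cite{young} that is used in \cite{omni,qavl}, and we add a sparsity factor.

\begin{defn}[Joint RDPG]
Let $F$ be a distribution on $\R^d$ whose support $\cX$ has all inner products in $[0,1]$, and let $\rho\in(0,1]$. Draw $X_1,\dots,X_n$ independently from $F$ and stack them as the rows of $\bX$. Given $\bX$, the adjacency matrices $\bA^{(1)},\dots,\bA^{(m)}$ are symmetric with zero diagonal, and the entries $A^{(i)}_{vw}$, for $i\in[m]$ and $v<w$, are independent $\mathrm{Bernoulli}(\rho X_v^TX_w)$ variables.
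\end{defn}

\noindent The setting of \cite{qavl} is the dense case $\rho=1$.

\begin{defn}[Adjacency Spectral Embedding \cite{ase}]
For a symmetric matrix $\bA$, let the diagonal matrix $\bS$ list the $d$ largest absolute values of its eigenvalues in decreasing order, and let $\bU$ hold corresponding orthonormal eigenvectors. Then $\mathrm{ASE}(\bA,d)=\bU\bS^{1/2}$.
\end{defn}

Given an embedding $\wh\bX$, a further vertex with adjacency vector $y$ has the least-squares out-of-sample embedding $(\wh\bX^T\wh\bX)^{-1}\wh\bX^Ty$ \cite{oos}. Both embeddings ignore the unequal variances of the edges. Xie and Xu \cite{xiexu} showed that efficient estimates are obtained by reweighting. The relevant weights and the Fisher information are
\[
\psi(x,y)=\frac{y}{x^Ty\,(1-\rho\,x^Ty)},\qquad
\cI(x)=\EE\big[\psi(x,X)X^T\big],\quad X\sim F.
\]

\subsection{Matching through latent geometry}\label{sec:prior}

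With edge correlation, sharp matching thresholds are known in the unseeded Erd\H{o}s--R\'enyi model \cite{wxy} and in almost fully seeded blockmodels \cite{fn}. Without it, Zhang \cite{zhang} aligned low-rank graphs by registering their embeddings, with consistency rather than perfect matching as the goal. To our knowledge, (\ref{eq:old}) is the best previous guarantee of perfect matching in the model above.

The closest other results concern point clouds. Kunisky and Niles-Weed \cite{knw} showed that linear assignment perfectly matches $n$ Gaussian points to a copy with noise variance $\sigma^2=o(n^{-4/d})$. They counted augmenting cycles and found that transpositions dominate. Wang, Wu, Xu and Yolou \cite{wwxy} proved that this condition is necessary in fixed dimension. They also attained it from the two Gram matrices by searching a net of $\cO_d$, and they named RDPGs as a harder next case. Gong and Li \cite{gongli} showed that the $2^d$ sign changes of Umeyama's method \cite{umeyama} can replace the net, because sampling fluctuations separate the eigenvalues. Non-Gaussian clouds are treated in \cite{so}. High-dimensional versions have been studied for several clouds \cite{wyfm}, for Gram matrices \cite{nsx} and for thresholded geometric graphs \cite{hjll}.

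The exponent $d/4$ is the one that \cite{knw,wwxy} suggest if each embedded vertex is viewed as its latent position plus noise of variance $1/n$. We borrow cycle counting, the net and the eigenvalue-gap idea from \cite{knw,wwxy,gongli}. Their theorems do not apply here, since our noise sits on the edges and a converse must cover procedures that never form an embedding.

\section{FisherMatch}\label{sec:alg}

Let $\cS=[s]$ be the seeds and $\cU=[n]\setminus\cS$ the $u$ unseeded vertices. The observed graph $\bB^{(i)}$ is $\bA^{(i)}$ with each vertex $v$ renamed $\sigma^{(i)}(v)$. The shuffles $\sigma^{(i)}$ fix $\cS$ and are independent uniform permutations of $\cU$, independent of the graphs and of $\bX$. A procedure \emph{matches perfectly} if it returns $\sigma^{(j)}\circ(\sigma^{(i)})^{-1}$ for all $i,j$. Positive results carry over to arbitrary fixed shuffles, since one can first relabel at random.

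We treat two observation schemes together. In each, an entry of $\bB^{(i)}$ is observed when at least one of its indices lies in a reference set $\cR$. Under \emph{full observation}, $\cR=[n]$. Under \emph{seed-only observation}, $\cR=\cS$. We write
\[
N=|\cR|,\qquad \nu=N\rho .
\]

\FM{} uses a rough embedding to settle every vertex that has no close neighbor, and then resolves the close pairs by a score test. It takes $d$ and $\rho$ as inputs and does not use $F$. Put $\eta=\log^{-2}N$ and $r=\nu^{-2/5}$.
\begin{itemize}
\item[i.] In each graph, mark each observed vertex pair independently with probability $\eta$. Let $\mathring\bB^{(i)}$ be the adjacency matrix of the marked edges, divided by $\eta\rho$. Embed $\cR$ by the ASE of the $\cR\times\cR$ block of $\mathring\bB^{(i)}$. Under seed-only observation, embed $\cU$ out of sample from $\mathring\bB^{(i)}$. Call the resulting points $\wh X^{(i)}_v$.
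\item[ii.] For each $i\geq2$, choose $\bR_i\in\cO_d$ and replace every $\wh X_v^{(i)}$ by $\bR_i\wh X_v^{(i)}$. If $s\geq\log N$, then $\bR_i$ minimizes $\sum_{v\in\cS}\|\bR\wh X^{(i)}_v-\wh X^{(1)}_v\|^2$. Otherwise it minimizes
\[
\max_{v\in[n]}\min_{w\in[n]}\|\bR\wh X^{(i)}_v-\wh X^{(1)}_w\|
\]
over a list. The list consists of the $2^d$ diagonal sign matrices if $\rho=1$, and is a $\nu^{-1/2}$-net of $\cO_d$ if $\rho<1$.
\item[iii.] Join any two of the $mu$ unseeded points that are within distance $r$. If a connected component has exactly one point from each graph, match these points.
\item[iv.] If a component has exactly two vertices $v_i,w_i$ from each graph $i$, set $\wh x=\wh X^{(1)}_{v_1}$ and
\[
\wh\cI=\frac1N\sum_{k\in\cR}\psi(\wh x,\wh X^{(1)}_k)(\wh X^{(1)}_k)^T,\qquad
\wh D_i=(2\nu\wh\cI)^{-1/2}\sum_k\big(B^{(i)}_{v_ik}-B^{(i)}_{w_ik}\big)\psi(\wh x,\wh X^{(i)}_k).
\]
The last sum is over those $k\in\cR\setminus\{v_i,w_i\}$ for which neither $\{v_i,k\}$ nor $\{w_i,k\}$ is marked in graph $i$.
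\item[v.] For each such component, find $\epsilon\in\{\pm1\}^m$ maximizing $\|\sum_i\epsilon_i\wh D_i\|$. Exchange $v_i$ and $w_i$ whenever $\epsilon_i=-1$. Then match all the $v_i$ together and all the $w_i$ together.
\end{itemize}
The algorithm reports failure if any other kind of component occurs or if a step is undefined.

\begin{rem}
Fix $d$ and $m$. If $\rho=1$ or $s\geq\log N$, then \FM{} costs $m$ rank-$d$ eigendecompositions and $O(n^2)$ further operations. In the remaining case the net has size $\nu^{O(d^2)}$, so the time is still polynomial. The pattern of embedding, aligning on the seeds, clustering and matching within clusters goes back to \cite{divide}; see also \texttt{ProcMatch} in \cite{qavl}. The weights in step iv are those of \cite{xiexu}.
\end{rem}

\subsection{Theoretical guarantees}\label{sec:theory}

Our conditions on $F$ are those of \cite[Assumption 1]{qavl}.

\begin{assu}\label{ass:F}
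There are constants $\delta,c_d>0$ such that:
\begin{itemize}
\item[i.] $\delta\leq x^Ty\leq1-\delta$ for all $x,y\in\cX$;
\item[ii.] $\boldsymbol\Delta=\EE[XX^T]$ is invertible, where $X\sim F$;
\item[iii.] every ball of radius $t$ centered in $\cX$ has $F$-measure at most $c_dt^d$.
\end{itemize}
\end{assu}

\noindent By (i), $\cX$ lies in the unit ball and $\boldsymbol\Delta\preceq\cI(x)\preceq\delta^{-2}\boldsymbol\Delta$ on $\cX$. By (iii), every ball of radius $t$ has measure at most $c_d(2t)^d$. Hence $F$ has a bounded density $f$, which we take to vanish off $\cX$. We assume no continuity of $f$.

\begin{assu}\label{ass:regime}
The distribution $F$ and the number $m\geq2$ are fixed, $N\to\infty$, and $\nu/\log^kN\to\infty$ for every $k$. The parameters $s$, $u$ and $\rho$ may otherwise vary arbitrarily.
\end{assu}

Our first lemma says that steps i and ii place all the graphs in one frame, with or without seeds.

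\begin{lemma}\label{lem:pilot}
Let Assumptions \ref{ass:F} and \ref{ass:regime} hold, and let $u=O(\nu^{d/4})$. There is a constant $C$ such that, w.h.p., the points produced by step ii satisfy
\[
\min_{\bW\in\cO_d}\ \max_{i\in[m],\,v\in[n]}\big\|\bW\wh X^{(i)}_{\sigma^{(i)}(v)}-X_v\big\|\leq\nu^{-1/2}\log^CN .
\]
\end{lemma}

The second lemma counts the pairs that the data tend to confuse. For $v<w$ in $\cU$, define the ideal counterpart of $\wh D_i$ by
\begin{equation}\label{eq:D}
D_i^{vw}=\big(2\nu\,\cI(X_v)\big)^{-1/2}\sum_{k\in\cR\setminus\{v,w\}}\big(A^{(i)}_{vk}-A^{(i)}_{wk}\big)\psi(X_v,X_k).
\end{equation}
For $D=(D_1,\dots,D_m)\in\R^{md}$ and $T\subseteq[m]$, put $D_T=\sum_{i\in T}D_i$ and
\[
\Psi(D)=\min_{\emptyset\neq T\subsetneq[m]}\frac{\langle D_T,D_{T^c}\rangle}{1+\|D\|^2}.
\]
Call the pair $\{v,w\}$ \emph{$a$-bad} if $\Psi(D^{vw})\leq a$. With $Z_1,\dots,Z_m$ independent standard Gaussian vectors in $\R^d$, let
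\[
\gamma(a)=\int_{\R^d}\PP\{\Psi(h+Z_1,\dots,h+Z_m)\leq a\}\,dh,\qquad
J=\int_{\cX}\frac{f(x)^2}{\sqrt{\det\cI(x)}}\,dx,\qquad
\kappa(a)=2^{d/2-1}\gamma(a)J .
\]
The function $\gamma$ depends only on $d$ and $m$, and $J$ is a positive continuous function of $\rho\in[0,1]$. We write $\kappa=\kappa(0)$.

\begin{lemma}\label{lem:poisson}
The function $\gamma$ is finite and continuous on $[-\frac1{10},\frac1{10}]$, and $\gamma(0)>0$. Let Assumptions \ref{ass:F} and \ref{ass:regime} hold and let $\rho$ converge. Let $\cV\subseteq\cU$ be deterministic with $|\cV|^2\nu^{-d/2}\to\tau<\infty$. For $|a|\leq\frac1{10}$, the number $K_a$ of $a$-bad pairs in $\cV$ converges in law to a Poisson variable with mean $\kappa(a)\tau$, where $\kappa(a)$ is evaluated at the limit of $\rho$.
\end{lemma}

Let $p^*$ be the largest probability of perfect matching over all procedures, including those that know $F$ and $\rho$ and have unlimited time. Our main result computes $p^*$.

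\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:F} and \ref{ass:regime} hold. Under either observation scheme,
\[
p^*=\exp\Big(-\kappa\,\frac{u^2}{(N\rho)^{d/2}}\Big)+o(1),
\]
and \FM{} matches perfectly with probability $p^*-o(1)$. In particular, perfect matching w.h.p.\ is possible if and only if $u=o((N\rho)^{d/4})$.
\end{theorem}

\noindent For two graphs, $\gamma(0)$ has a closed form. The set of $h$ with $\langle h+Z_1,h+Z_2\rangle\leq0$ is a ball of radius $\|Z_1-Z_2\|/2$. Taking its expected volume gives
\[
\kappa=\frac{(2\pi)^{d/2}\,\Gamma(d)}{d\,\Gamma(d/2)^2}\,J\qquad(m=2).
\]

\begin{cor}
Let Assumptions \ref{ass:F} and \ref{ass:regime} hold, with full observation.
\begin{itemize}
\item[i.] If $\rho=1$ and $d\geq5$, then \FM{} matches perfectly w.h.p.\ for every $s\geq0$.
\item[ii.] If $\rho=1$, $d=4$ and $u/n\to\beta$, then $p^*\to e^{-\kappa\beta^2}$. For two graphs and no seeds, the limit is $e^{-6\pi^2J}$.
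\item[iii.] If $\rho=1$ and $d\leq3$, then $p^*\to0$ whenever $u/n^{d/4}\to\infty$.
\item[iv.] If $d\geq5$ and $s=0$, then perfect matching w.h.p.\ is possible if and only if $n\rho/n^{4/d}\to\infty$.
\end{itemize}
\end{cor}

We now return to \OM{} \cite{qavl}, with $\rho=1$. Split each $\bB^{(i)}$ into blocks, with index $1$ for $\cS$ and index $2$ for $\cU$. The omnibus matrix $\bM$ of \cite{omni} has $(i,j)$ block $(\bB^{(i)}_{11}+\bB^{(j)}_{11})/2$. Let $\wh\bX_M^{(i)}$ be the $i$-th block of $s$ rows of $\wh\bX_M=\mathrm{ASE}(\bM,d)$. For a weight $\lambda\geq0$, let $\bY^{(i)}\in\R^{u\times d}$ be any global minimizer of
\begin{equation}\label{eq:obj}
\|\bB^{(i)}_{12}-\wh\bX_M^{(i)}\bY^T\|_F^2+\lambda\|\bB^{(i)}_{22}-\bY\bY^T\|_F^2 .
\end{equation}
\OM{} matches the rows of $\bY^{(i)}$ and $\bY^{(j)}$ by linear assignment with squared Euclidean cost. We say that it fails unless, for all $i\neq j$, the true matching is the unique optimum. The bound (\ref{eq:old}) concerns $\lambda=0$.

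\begin{theorem}\label{thm:omni}
Let Assumption \ref{ass:F} hold, with $\rho=1$ and $\lambda\geq0$. There are $C,c_*>0$, depending only on $F$ and $\lambda$, such that for all $s,u\geq1$ and $m\geq2$, \OM{} fails with probability at most
\[
Cu^2\Big(\frac{\log m}{s}\Big)^{d/2}.
\]
If $\lambda>0$ and $u\leq c_*(s/\log m)^{d/2}$, then it fails with probability at most $Cu^2(\log m/n)^{d/2}$.
\end{theorem}

\noindent With $\lambda=0$, \OM{} reads only the entries at seeds. For fixed $m$, Theorems \ref{thm:main} and \ref{thm:omni} therefore show that it is asymptotically perfect if and only if $u=o(s^{d/4})$. With $\lambda>0$ and $d\geq5$, it handles $u=s^\alpha$ for every $\alpha<d/2$. So for $d/4<\alpha<d/2$, a positive weight succeeds w.h.p.\ while every method that ignores $\bB^{(i)}_{22}$ fails w.h.p.

\begin{rem}
For $\lambda=0$, the factor $(\log m)^{d/2}$ cannot be improved. Indeed, Theorem \ref{thm:main} with small $u^2s^{-d/2}$ shows that a bound $C_mu^2s^{-d/2}$ needs $C_m\geq\kappa$. Now let $m\to\infty$ and $1\leq\|h\|\leq\sqrt{\log m}$. With probability tending to $1$ uniformly in $h$, some $i$ has $\langle Z_i,h\rangle\leq-1.2\|h\|\sqrt{\log m}$, all the $\|Z_j\|$ are $O(\sqrt{\log m})$, and $\|\sum_jZ_j\|\leq\sqrt{m\log m}$. Then $T=\{i\}$ makes $\Psi$ negative. Hence $\kappa\geq c(\log m)^{d/2}$.
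\end{rem}

\section{Discussion}\label{sec:disc}

Up to events of vanishing probability, perfect matching in this model has one obstruction. It is a pair of vertices at latent distance of order $\nu^{-1/2}$ whose edges favor the wrong pairing. Under full observation, the number of seeds enters the optimal probability only by reducing the number of pairs at risk. Seeds are not needed to align the embeddings, even when $F$ has symmetries.

Some questions remain. Theorem \ref{thm:main} keeps $d$ and $m$ fixed, needs degrees above every power of $\log N$, and gives no rate for its error term. We have not studied the finite-sample behavior of \FM{}. For $\lambda>0$, Theorem \ref{thm:omni} concerns global minimizers of (\ref{eq:obj}) and does not analyze the gradient descent used in \cite{qavl} to approximate them. We do not claim that its condition $u\leq c_*(s/\log m)^{d/2}$ is sharp.

\appendices
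\section{Proofs of the main results}

The positive constants $c,C$ may change from line to line. They depend on $F$ and, except in Appendix \ref{app:omni}, on $m$. We write $\tO(t)$ for a quantity of norm $O(t\log^CN)$. By Assumption \ref{ass:regime}, $\tO(\nu^{-c})\to0$. When analyzing an algorithm, we condition on the shuffles and call each vertex by its true name. The matrices $\bX_\cS$ and $\bX_\cU$ consist of the seeded and unseeded rows of $\bX$.

We rely on two published results.

\begin{lemma}[Theorem 5 in the arXiv version of \cite{grdpg}, positive definite case]\label{lem:ase}
Let $\bA$ be an $N$-vertex RDPG with sparsity factor $\rho'\to0$ and a fixed $F$ with $\boldsymbol\Delta$ invertible. There is a universal constant $c_0$ such that, if $N\rho'/\log^{4c_0}N\to\infty$, the rows $\wh X_k$ of $\mathrm{ASE}(\bA/\rho',d)$ satisfy
\[
\min_{\bW\in\cO_d}\max_k\|\bW\wh X_k-X_k\|=O_\PP\big((N\rho')^{-1/2}\log^{c_0}N\big).
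\]
\end{lemma}

\begin{lemma}[Lemma 5.4 in \cite{tu}, with a weaker constant]\label{lem:proc}
If $\bY,\bZ\in\R^{k\times d}$ and $\sigma_d(\bZ)>0$, then
\[
\min_{\bW\in\cO_d}\|\bY-\bZ\bW\|_F\leq2\|\bY\bY^T-\bZ\bZ^T\|_F/\sigma_d(\bZ).
\]
\end{lemma}

We also use two standard concentration bounds \cite{versh}. First, let a symmetric $k\times k$ matrix have entries bounded by $1$ that are independent and centered above the diagonal. Then its norm is at most $C\sqrt k$ with probability at least $1-4e^{-k}$. Second, let $\Xi$ be a sum of independent vectors of fixed dimension, with norms at most $\beta$ and second moments summing to at most $V$. Then Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP(\|\Xi-\EE\Xi\|\geq t)\leq C\exp\big(-ct^2/(V+\beta t)\big).
\end{equation}
In particular, w.h.p.\ the deviation is $O(\sqrt{V\log N}+\beta\log N)$ simultaneously for any $N^{O(1)}$ such sums.

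\vspace{2mm}
\noindent\textbf{Proof road map:} We prove Lemma \ref{lem:pilot} by showing that a random point cloud has no approximate symmetry, and Lemma \ref{lem:poisson} by factorial moments. For small $a>0$, we then show that \FM{} succeeds when there is no $a$-bad pair. Conversely, a $(-a)$-bad pair defeats the optimal procedure, even when that procedure is given extra information. Letting $a\to0$ gives Theorem \ref{thm:main}. Theorem \ref{thm:omni} has a separate proof that counts augmenting cycles.

\subsection{Proof of Lemma \ref{lem:pilot}}

In this proof, $\wh X^{(i)}_v$ denotes the output of step i.

\emph{Each graph separately.} The marked graph on $\cR$ is an RDPG with sparsity factor $\eta\rho$. By Lemma \ref{lem:ase}, w.h.p.\ there are $\bW_i\in\cO_d$ with
\begin{equation}\label{eq:sep}
\bW_i\wh X_v^{(i)}-X_v=\tO(\nu^{-1/2})
\end{equation}
uniformly over $v\in\cR$. Under seed-only observation, let $\bZ$ have rows $\bW_i\wh X^{(i)}_k$, $k\in\cS$. For $v\in\cU$, let $y_v$ be the vector of entries of $\mathring\bB^{(i)}$ between $v$ and $\cS$. Then
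\[
\bW_i\wh X^{(i)}_v-X_v=(\bZ^T\bZ)^{-1}\bZ^T\big[(y_v-\bX_\cS X_v)+(\bX_\cS-\bZ)X_v\big].
\]
W.h.p.\ $\bZ^T\bZ\succeq cN\bI$, so the second term contributes $\tO(\nu^{-1/2})$. Given $\bX$ and $\bZ$, the entries of $y_v-\bX_\cS X_v$ are independent and centered. By (\ref{eq:bern}) with $\beta=C/(\eta\rho)$ and $V=CN/(\eta\rho)$, the first term also contributes $\tO(\nu^{-1/2})$. Since $u=N^{O(1)}$, (\ref{eq:sep}) holds for all $v\in[n]$.

Fix $i\geq2$ and put $\bQ=\bW_1\bR_i\bW_i^T$. It remains to show that $\bQ-\bI=\tO(\nu^{-1/2})$, since the lemma then holds with $\bW=\bW_1$.

\emph{At least $\log N$ seeds.} Comparing $\bR_i$ with $\bW_1^T\bW_i$ and using (\ref{eq:sep}) gives $\sum_{v\in\cS}\|(\bQ-\bI)X_v\|^2=\tO(s/\nu)$. Since $s\to\infty$, w.h.p.\ $\bX_\cS^T\bX_\cS\succeq cs\bI$. The bound on $\bQ-\bI$ follows.

\emph{Fewer seeds: the list contains a good candidate.} Now observation is full and $n\sim u=O(\nu^{d/4})$. We claim that the list has an element within $\tO(\nu^{-1/2})$ of $\bW_1^T\bW_i$. This is clear for the net, so let $\rho=1$.

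The matrix $\bG_n=n^{-1/2}(\bX^T\bX-n\boldsymbol\Delta)$ converges in law to a Gaussian symmetric matrix. The limit has a density on the symmetric matrices, because no nonzero quadratic form is $F$-almost surely constant. Let $\mu$ be an eigenvalue of $\boldsymbol\Delta$. By first-order perturbation theory, the corresponding eigenvalues of $\bX^T\bX$ are $n\mu+\sqrt n\,\theta+O_\PP(1)$, where $\theta$ runs over the eigenvalues of the compression of $\bG_n$ to the $\mu$-eigenspace. The limit of this compression has simple spectrum almost surely. Hence w.h.p.\ all gaps between eigenvalues of $\bX^T\bX$ are at least $\sqrt n/\log n$.

Write $\bX\bX^T=\bU\bS\bU^T$ and $\wh\bX^{(i)}=\wh\bU\wh\bS^{1/2}$, with $\bS,\wh\bS$ of size $d\times d$ and in decreasing order. Put $\bE=\mathring\bB^{(i)}-\bX\bX^T$. Its entries are bounded by $1/\eta$, so $\bE=\tO(\sqrt n)$. The entries of $\bU^T\bE\bU$ have second moment $O(1/\eta)$ given $\bX$, so $\bU^T\bE\bU=\tO(1)$ w.h.p. The $d$ leading eigenvalues of $\mathring\bB^{(i)}$ are positive and of order $n$. Therefore
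\[
(\bI-\bU\bU^T)\wh\bU=(\bI-\bU\bU^T)\bE\wh\bU\wh\bS^{-1}=\tO(n^{-1/2}).
\]
It follows that $\bV=\bU^T\wh\bU$ satisfies
\[
\bV^T\bV=\bI+\tO(1/n),\qquad \bV\wh\bS-\bS\bV=\bU^T\bE\bU\bV+\bU^T\bE(\bI-\bU\bU^T)\wh\bU=\tO(1).
\]
The matrix $\bV$ is within $\tO(1/n)$ of an orthogonal matrix, so Weyl's inequality gives $\wh\bS-\bS=\tO(1)$. Hence $\bV\bS-\bS\bV=\tO(1)$. By the gap bound, the off-diagonal entries of $\bV$ are $\tO(n^{-1/2})$. Thus $\wh\bX^{(i)}=\bU\bS^{1/2}\mathbf D_i+\tO(1)$ for a diagonal sign matrix $\mathbf D_i$, and so $\wh\bX^{(i)}=\wh\bX^{(1)}\mathbf D_1\mathbf D_i+\tO(1)$. By (\ref{eq:sep}), $\wh\bX^{(i)}=\bX\bW_i+\tO(1)$ for every $i$. Since $\sigma_d(\bX)\geq c\sqrt n$, we get $\mathbf D_1\mathbf D_i=\bW_1^T\bW_i+\tO(n^{-1/2})$, as claimed.

\emph{Fewer seeds: the cloud is rigid.} The claim, (\ref{eq:sep}) and the minimality of $\bR_i$ give, w.h.p.,
\[
\max_v\min_w\|\bQ X_v-X_w\|\leq t:=\nu^{-1/2}\log^CN .
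\]
Take a $t$-net of $\cO_d$ of size $n^{O(1)}$. Fix an element $\bQ'$ with $\|\bQ'-\bI\|\geq C_0t$, where $C_0$ is a large constant. We bound the probability that some map $\phi:[n]\to[n]$ has $\|\bQ'X_v-X_{\phi(v)}\|\leq2t$ for all $v$.

If $\phi(v)=v$, then $X_v$ lies in a fixed slab of width $4/C_0$. For large $C_0$ this has probability at most $1/16$. So maps with at least $n/2$ fixed points contribute at most $2^n16^{-n/2}=2^{-n}$.

Otherwise, more than $n/2$ of the arcs $(v,\phi(v))$ are not loops. The cycles among these arcs are disjoint and have length at least two. Deleting one arc from each cycle shows that some $k=\lceil n/4\rceil$ arcs form a forest. There are at most $2^nn^k$ choices of such arcs. Integrating out one leaf at a time shows that each choice has probability at most $(Ct^d)^k$. Since $nt^d\to0$, the total is at most $2^{-n}$ for large $n$.

By a union bound over the net, w.h.p.\ the element nearest to $\bQ$ is within $C_0t$ of $\bI$. Hence $\|\bQ-\bI\|\leq(C_0+1)t$. \qed

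\subsection{Proof of Lemma \ref{lem:poisson}}

Suppose that $\|h\|\geq2$ and $\max_i\|D_i-h\|\leq\|h\|/4$. Then $\langle D_i,D_j\rangle\geq\frac7{16}\|h\|^2$ and $\|D_i\|^2\leq\frac{25}{16}\|h\|^2$ for all $i,j$, so
\begin{equation}\label{eq:safe}
\Psi(D)\geq\frac{7(m-1)}{25m+4}>\frac1{10}.
\end{equation}
The integrand defining $\gamma(a)$ is therefore at most $Ce^{-c\|h\|^2}$ for $|a|\leq1/10$. Each level set of $\Psi$ lies in finitely many zero sets of nonzero polynomials, so it is Lebesgue-null. Thus $\gamma$ is finite and continuous. Also $\gamma(0)>0$, because $\{\Psi<0\}$ is open and nonempty.

We compute the $j$-th factorial moment of $K_a$, allowing constants to depend on $j$. Fix distinct pairs $v_t<w_t$ in $\cV$ for $t\in[j]$, and let $H$ be the set of their vertices. Condition on the positions of the vertices in $H$, and put
\[
x_t=X_{v_t},\qquad z_t=\sqrt{\nu/2}\,(X_{v_t}-X_{w_t}).
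\]
Removing the terms $k\in H$ from (\ref{eq:D}) changes each $D_i^{v_tw_t}$ by $O(\nu^{-1/2})$. What remains is a sum over $k\in\cR\setminus H$ of i.i.d.\ vectors in $\R^{jmd}$, with $\beta=O(\nu^{-1/2})$ and $V=O(1)$ in (\ref{eq:bern}). The mean of its $(t,i)$ block is
\begin{equation}\label{eq:mean}
\frac{|\cR\setminus H|}{N}\,\cI(x_t)^{1/2}z_t .
\end{equation}
Since $\|z_t\|\leq\sqrt{2\nu}$, inequalities (\ref{eq:bern}) and (\ref{eq:safe}) show that pair $t$ is $a$-bad with conditional probability at most $Ce^{-c\|z_t\|^2}$. H\"older's inequality then gives
\begin{equation}\label{eq:tail}
\PP\big(\text{all $j$ pairs are $a$-bad}\mid (X_v)_{v\in H}\big)\leq C\exp\Big(-c\sum_t\|z_t\|^2\Big).
\end{equation}

Suppose the pairs form a graph with $p$ vertices and $q$ components. Integrating (\ref{eq:tail}) along a spanning forest, using that $f$ is bounded, gives $O(\nu^{-d(p-q)/2})$. There are $O(\nu^{dp/4})$ such configurations, so they contribute $O(\nu^{-d(p-2q)/4})$. This vanishes unless $p=2q$, that is, unless the pairs are disjoint.

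Now take disjoint pairs and hold all $x_t,z_t$ fixed. Given $X_k$, the $jm$ blocks of the $k$-th summand are independent, and each has conditional mean $O(1/N)$. Moreover,
\[
\mathrm{Var}\big(A^{(i)}_{v_tk}-A^{(i)}_{w_tk}\mid X_k\big)=(2+o(1))\,\rho\,x_t^TX_k(1-\rho\,x_t^TX_k).
\]
Hence the covariance of the sum tends to the identity. By Lindeberg's theorem, the $D_i^{v_tw_t}$ converge jointly to $\cI(x_t)^{1/2}z_t+Z_{t,i}$, with independent standard Gaussian $Z_{t,i}$. The conditional probability in (\ref{eq:tail}) therefore tends to $\prod_tg(\cI(x_t)^{1/2}z_t)$, where $g$ is the integrand defining $\gamma(a)$.

The pairs $(x_t,z_t)$ are independent, with density $(2/\nu)^{d/2}f(x)f(x-\sqrt{2/\nu}\,z)$. By (\ref{eq:tail}) and dominated convergence, we may replace the conditional probability by its limit. By continuity of translation in $L^1$, we may then replace $f(x-\sqrt{2/\nu}\,z)$ by $f(x)$. Substituting $h=\cI(x)^{1/2}z$ gives
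\[
\PP(\text{all $j$ pairs are $a$-bad})=(2/\nu)^{dj/2}\big[(\gamma(a)J)^j+o(1)\big].
\]
There are $[(\tau/2)^j+o(1)]\nu^{dj/2}$ ordered choices of $j$ disjoint pairs. So the $j$-th factorial moment tends to $(\kappa(a)\tau)^j$, which proves the Poisson limit. \qed

\subsection{Proof of Theorem \ref{thm:main}}

By passing to subsequences, we may assume that $\rho$ converges and that $u^2\nu^{-d/2}\to\tau\in[0,\infty]$. Let $p$ be the success probability of \FM{}. Since $p\leq p^*$, it suffices to show that $\liminf p\geq e^{-\kappa\tau}$ and $\limsup p^*\leq e^{-\kappa\tau}$.

\subsubsection{The lower bound for \FM{}}

We may assume $\tau<\infty$. Steps iii--v are invariant under a common orthogonal transformation, so we take $\bW=\bI$ in Lemma \ref{lem:pilot}. W.h.p.\ all embedding errors are then at most $r/4$.

The expected number of triples in $\cU$ with two latent positions within $2r$ of the third is $O(u^3r^{2d})=O(\nu^{-d/20})$. So w.h.p.\ each component in step iii consists of all copies of one vertex, or of all copies of two vertices $v<w$ with $\|X_v-X_w\|\leq2r$. Components of the first kind are matched correctly.

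Consider a component of the second kind. The point $\wh x$ is $\wh X_v^{(1)}$ or $\wh X^{(1)}_w$, so it is within $3r$ of $X_v$. With $\wh x$ held fixed, exchanging $v_i$ and $w_i$ negates $\wh D_i$. We may therefore take $v_i=v$ and $w_i=w$ for all $i$. Since
\[
\|\wh D_{[m]}\|^2-\|\wh D_{T^c}-\wh D_T\|^2=4\langle\wh D_T,\wh D_{T^c}\rangle,
\]
step v is correct whenever $\Psi(\wh D)>0$.

We compare $\wh D$ with $D=D^{vw}$. The estimates below hold w.h.p.\ simultaneously for all pairs within distance $2r$, all $i$, and both choices of $\wh x$. Let $\mathcal M$ be the set of $k\in\cR\setminus\{v,w\}$ for which $\{v,k\}$ or $\{w,k\}$ is marked in graph $i$. By (\ref{eq:bern}), $|\mathcal M|\leq3\eta N$. The sum in step iv minus the sum in (\ref{eq:D}) equals
\[
\sum_{k\notin\mathcal M}\big(A^{(i)}_{vk}-A^{(i)}_{wk}\big)\big[\psi(\wh x,\wh X^{(i)}_k)-\psi(X_v,X_k)\big]-\sum_{k\in\mathcal M}\big(A^{(i)}_{vk}-A^{(i)}_{wk}\big)\psi(X_v,X_k).
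\]

For the first sum, condition on $\bX$, the marks and the marked entries of all graphs. The brackets are then fixed, and they are $O(r)$ because $\psi$ is Lipschitz near $\cX\times\cX$. The differences $A^{(i)}_{vk}-A^{(i)}_{wk}$ are independent, with means $O(\rho r)$ and second moments at most $2\rho$. By (\ref{eq:bern}), the first sum is $O(\nu r^2+r\sqrt{\nu\log N})=o(\sqrt\nu)$.

For the second sum, condition only on $\bX$ and the marks. By (\ref{eq:bern}), it is $O(\eta\nu\|X_v-X_w\|+\sqrt{\eta\nu\log N})$. Also, (\ref{eq:bern}) and (\ref{eq:mean}) give $\sqrt\nu\,\|X_v-X_w\|\leq C\|D\|+C\sqrt{\log N}$. Since $\eta=\log^{-2}N$, the second sum is $o(\sqrt\nu\,(1+\|D\|))$.

Finally, $\wh\cI=\cI(X_v)+O(r+\sqrt{\log N/N})$, by the Lipschitz property and (\ref{eq:bern}). Altogether, $\|\wh D-D\|=o(1+\|D\|)$. Each ratio in the definition of $\Psi$ has gradient $O(1/(1+\|D\|))$. Hence $\Psi(\wh D)=\Psi(D)+o(1)$, uniformly over the components.

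For fixed $a\in(0,1/10]$, Lemma \ref{lem:poisson} with $\cV=\cU$ now gives $p\geq\PP(K_a=0)-o(1)\to e^{-\kappa(a)\tau}$. Let $a\to0$.

\subsubsection{The upper bound for every procedure}

We may assume $\tau>0$. Fix a finite $\tau'\in(0,\tau]$ and a deterministic $\cV\subseteq\cU$ with $|\cV|^2\nu^{-d/2}\to\tau'$. Fix $a\in(0,1/10]$. In this part, ``bad pair'' means a $(-a)$-bad pair in $\cV$.

\emph{Step 1: extra information.} Partition $\R^d$ into cubes of side $b=\nu^{-1/2}\log N$. Call $v,w\in\cV$ \emph{twins} if their positions share a cube that contains no other position from $\cV$. In addition to the graphs, reveal:
\begin{itemize}
\item the shuffle $\sigma^{(1)}$;
\item each twin pair $\{v,w\}$, its cube, and the unordered sets $\sigma^{(i)}(\{v,w\})$;
\item the position $X_k$ and all the names $\sigma^{(i)}(k)$ of every other vertex $k$.
\end{itemize}
This cannot lower the optimal success probability.

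The twin pairs are determined by the cubes of the vertices, and all of these cubes are revealed. So, given the revealed information alone, the positions of the twins are independent, with densities proportional to $f$ on their cubes. The shuffles are independent of these positions and uniform among the compatible choices. The optimal procedure therefore picks compatible shuffles that maximize the likelihood of the graphs, integrated over the positions of the twins.

For a twin pair $v<w$ and $T\subseteq\{2,\dots,m\}$, let $\Lambda_T$ be this integrated likelihood at the shuffles obtained from the true ones by exchanging $v$ and $w$ in the graphs $i\in T$. The optimal procedure fails if $\Lambda_T>\Lambda_\emptyset$. We show that w.h.p.\ every bad pair is a twin pair for which this happens for some $T$.

\emph{Step 2: bad pairs are regular.} For $x$ with $f(x)>0$, define
\[
f_N(x,y)=f(x+y/\sqrt\nu)\,\mathbf 1\{x+y/\sqrt\nu\text{ lies in the cube of }x\},\qquad
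\omega_N(x)=\int\Big|\frac{f_N(x,y)}{f(x)}-1\Big|e^{-\|y\|}\,dy .
\]
For fixed $y$, the set of $x\in\cX$ for which the indicator vanishes has Lebesgue measure $O(\|y\|/\log N)$. Together with continuity of translation in $L^1$, this gives $\EE\,\omega_N(X)\to0$ for $X\sim F$.

For a pair $v<w$ and $l\in\{v,w\}$, define the scores
\[
\xi^{(i)}_l=\nu^{-1/2}\sum_{k\in\cR\setminus\{v,w\}}\big(A^{(i)}_{lk}-\rho X_v^TX_k\big)\psi(X_v,X_k).
\]
They satisfy
\begin{equation}\label{eq:xi}
\xi^{(i)}_v-\xi_w^{(i)}=(2\cI(X_v))^{1/2}D_i^{vw}.
\end{equation}
Put $z=\sqrt{\nu/2}\,(X_v-X_w)$. The density of $(X_v,z)$ is at most $C\nu^{-d/2}f(x)$, and there are $O(\nu^{d/2})$ pairs. Given $X_v$ and $X_w$, the pair is bad with probability at most $Ce^{-c\|z\|^2}$ by (\ref{eq:tail}), and each score has second moment $O(1+\|z\|^2)$. Consequently:
\begin{itemize}
\item the expected number of bad pairs that meet two different cubes is $O(1/\log N)$;
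\item the expected sum of $\omega_N(X_v)$ over bad pairs is $o(1)$;
\item by Cauchy--Schwarz, the expected sum of $\sum_{i,l}\|\xi^{(i)}_l\|$ over bad pairs is $O(1)$.
\end{itemize}
In addition, the expected number of triples of $\cV$ sharing a cube is $O(|\cV|^3b^{2d})=o(1)$. The expected number of twin pairs is $O(|\cV|^2b^d)=O(\log^dN)$. So w.h.p.\ every bad pair is a twin pair, and there are at most $\log^{d+1}N$ twins. Uniformly over bad pairs, $\omega_N(X_v)=o_\PP(1)$ and the scores are $O_\PP(1)$.

\emph{Step 3: expanding the likelihood.} This is the classical local quadratic expansion \cite[Ch.~7 and 10]{vdv}, made uniform over pairs. For $A\in\{0,1\}$ and $t\in[\delta,1-\delta]$, let $\varphi(A,t)=A\log(\rho t)+(1-A)\log(1-\rho t)$. Its derivatives in $t$ are
\[
\varphi'=\frac{A-\rho t}{t(1-\rho t)}=O(1),\qquad
\varphi''=-\frac{A}{t^2}-\frac{\rho^2(1-A)}{(1-\rho t)^2},\qquad
\varphi'''=O(A+\rho).
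\]
For $v<w$ in $\cV$ sharing a cube, $l\in\{v,w\}$ and $x\in\cX$, put
\[
\ell_l^{(i)}(x)=\sum_{k\in\cR\setminus\{v,w\}}\big[\varphi(A^{(i)}_{lk},x^TX_k)-\varphi(A^{(i)}_{lk},X_v^TX_k)\big].
\]
Given $X_v$ and $X_w$, the matrices $\varphi''(A^{(i)}_{lk},X_v^TX_k)X_kX_k^T$ are i.i.d.\ over $k$ and bounded. They have second moment $O(\rho)$ and mean $-\rho\,\cI(X_v)+O(\rho b)$. By (\ref{eq:bern}), w.h.p.\ and for all such pairs, their sum is $-\nu\cI(X_v)+\tO(\sqrt\nu)$, and $\sum_kA^{(i)}_{lk}=O(\nu)$. Taylor's formula, whose remainder is then $O(\nu b^3)$, gives
\begin{equation}\label{eq:lan}
\ell^{(i)}_l(X_v+y/\sqrt\nu)=y^T\xi_l^{(i)}-\tfrac12y^T\cI(X_v)y+\tO(\nu^{-1/2}).
\end{equation}
This holds uniformly over the $y$ with $f_N(X_v,y)>0$, all of which satisfy $\|y\|\leq\sqrt d\log N$.

\emph{Step 4: comparing likelihoods.} Let $v<w$ be a bad twin pair, and let $x,x'$ be the integration variables for its two positions. The likelihood factors that involve neither $v$ nor $w$ do not depend on $x$, $x'$ or $T$.

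Next consider the factors for observed entries joining $v$ or $w$ to a twin, including the entry $vw$. In these, replace both $x$ and $x'$ by $X_v$. Each factor changes by a multiple $e^{O(b)}$, so their product changes by $\exp(O(b\log^{d+1}N))=1+o(1)$. After the replacement, the product no longer depends on $x$, $x'$ or $T$.

The remaining factors join $v$ or $w$ to revealed vertices of $\cR$. Up to a multiple free of $x$, $x'$ and $T$, their product is
\[
\exp\Big(\sum_{i\notin T}\big[\ell^{(i)}_v(x)+\ell^{(i)}_w(x')\big]+\sum_{i\in T}\big[\ell^{(i)}_w(x)+\ell^{(i)}_v(x')\big]+o(1)\Big).
\]
The $o(1)$ accounts for the terms of $\ell^{(i)}_l$ in which $k$ is a twin, each of which is $O(b)$. Thus the integral over the other twins cancels from $\Lambda_T/\Lambda_\emptyset$. Write $\cI=\cI(X_v)$ and
\[
\alpha_T=\sum_{i\notin T}\xi^{(i)}_v+\sum_{i\in T}\xi^{(i)}_w,\qquad
\alpha_T'=\sum_{i\notin T}\xi^{(i)}_w+\sum_{i\in T}\xi^{(i)}_v .
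\]
By (\ref{eq:lan}),
\[
\frac{\Lambda_T}{\Lambda_\emptyset}=(1+o(1))\frac{G(\alpha_T)G(\alpha'_T)}{G(\alpha_\emptyset)G(\alpha'_\emptyset)},\qquad
G(\alpha)=\int\frac{f_N(X_v,y)}{f(X_v)}\exp\Big(y^T\alpha-\frac m2y^T\cI y\Big)dy .
\]
For bounded $\alpha$, the exponential is $O(e^{-\|y\|})$. Therefore
\[
G(\alpha)=\frac{(2\pi/m)^{d/2}}{\sqrt{\det\cI}}\exp\Big(\frac{\alpha^T\cI^{-1}\alpha}{2m}\Big)+O(\omega_N(X_v)).
\]
The sum $\alpha_T+\alpha'_T$ does not depend on $T$. By (\ref{eq:xi}), $\alpha_T-\alpha'_T=(2\cI)^{1/2}(D_{T^c}-D_T)$, where $D=D^{vw}$. The parallelogram law and Step 2 now give, uniformly over bad pairs,
\[
\log\frac{\Lambda_T}{\Lambda_\emptyset}=\frac{\|D_{T^c}-D_T\|^2-\|D_{T^c}+D_T\|^2}{2m}+o_\PP(1)=-\frac2m\langle D_T,D_{T^c}\rangle+o_\PP(1).
\]

A bad pair has $\langle D_T,D_{T^c}\rangle\leq-a$ for some $T$. Passing to the complement if needed, we may assume $1\notin T$. So w.h.p.\ the optimal procedure fails whenever a bad pair exists. By Lemma \ref{lem:poisson},
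\[
\limsup p^*\leq\lim\PP(K_{-a}=0)=e^{-\kappa(-a)\tau'}.
\]
Letting $a\to0$ and $\tau'\uparrow\tau$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:omni}}\label{app:omni}

Here constants depend only on $F$ and $\lambda$. Let $N=s$ if $\lambda=0$, and $N=n$ otherwise. We may assume
\begin{equation}\label{eq:side}
2\leq u\leq c_*(s/\log m)^{d/2}.
\end{equation}
Indeed, there is nothing to match if $u=1$. For larger $u$ than (\ref{eq:side}) allows, the first bound in the theorem exceeds $1$ once $C\geq1/c_*$. It then suffices to bound the failure probability by $Cu^2(\log m/N)^{d/2}$. By taking $c_*$ small in (\ref{eq:side}), we make $s$ and $s/\log m$ larger than any prescribed constant.

Put $\bE^{(i)}=\bA^{(i)}-\bX\bX^T$. By the two concentration bounds, the following hold outside an event of probability $Cme^{-cs}$:
\begin{itemize}
\item $\|\bE_{11}^{(i)}\|\leq C\sqrt s$ and $\|\bE^{(i)}\|\leq C\sqrt n$ for all $i$;
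\item $\sigma_d(\bX_\cS)\geq c\sqrt s$, and also $\sigma_d(\bX_\cU)\geq c\sqrt u$ if $u\geq s$.
\end{itemize}
Steps 1--3 are deterministic consequences of these bounds.

\emph{Step 1: the seeds.} Let $\bZ$ stack $m$ copies of $\bX_\cS$. Then $\|\bM-\bZ\bZ^T\|\leq Cm\sqrt s$ and $\sigma_d(\bZ)^2\geq cms$. So the $d$ leading eigenvalues of $\bM$, collected in $\bS_M$, are positive and at least $cms$. Since $\wh\bX_M\wh\bX_M^T$ is a best rank-$d$ approximation of $\bM$, we have $\|\wh\bX_M\wh\bX_M^T-\bZ\bZ^T\|_F\leq Cm\sqrt s$. Lemma \ref{lem:proc} gives $\|\wh\bX_M-\bZ\bW\|_F\leq C\sqrt m$ for some $\bW\in\cO_d$. A common orthogonal transformation does not change the assignment costs, so we take $\bW=\bI$.

At least one block $\wh\bX^{(j)}_M$ is thus within $C$ of $\bX_\cS$. The identity $\wh\bX_M=\bM\wh\bX_M\bS_M^{-1}$ gives
\[
\wh\bX^{(i)}_M-\wh\bX^{(j)}_M=\tfrac12\big(\bE^{(i)}_{11}-\bE^{(j)}_{11}\big)\sum_{k=1}^m\wh\bX^{(k)}_M\bS_M^{-1}.
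\]
The right side has norm at most $C\sqrt s\,\sqrt m\,\|\bS_M^{-1/2}\|\leq C$. Hence $\|\wh\bX_M^{(i)}-\bX_\cS\|\leq C$ for every $i$.

\emph{Step 2: the unseeded vertices.} Define
\[
\chi_v=1+\max_{i\in[m]}\Big(s^{-1/2}\|(\bE^{(i)}_{21}\bX_\cS)_v\|+u^{-1/2}\|(\bE^{(i)}_{22}\bX_\cU)_v\|\Big),
\]
where the subscript $v$ selects a row. We claim that the rows of $\bY^{(i)}$ satisfy
\begin{equation}\label{eq:rows}
Y_v^{(i)}=\bL_iX_v+e^{(i)}_v,\qquad \|\bL_i-\bI\|\leq C/\sqrt s,\qquad\|e_v^{(i)}\|\leq C\chi_v/\sqrt N .
\end{equation}
Drop the index $i$ and write $\wh\bX=\wh\bX_M^{(i)}$. Let $\bG=\wh\bX^T\wh\bX+2\lambda\bY^T\bY$. Stationarity in (\ref{eq:obj}) says that $\bY\bG=\bA_{21}\wh\bX+2\lambda\bA_{22}\bY$. Therefore
\begin{equation}\label{eq:stat}
\bY=\bX_\cU\bL^T+(\bE_{21}\wh\bX+2\lambda\bE_{22}\bY)\bG^{-1},\qquad
\bI-\bL^T=\big[(\wh\bX-\bX_\cS)^T\wh\bX+2\lambda(\bY-\bX_\cU)^T\bY\big]\bG^{-1}.
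\end{equation}
Each row of $\bE_{21}$ has norm at most $\sqrt s$, so Step 1 gives $\|(\bE_{21}\wh\bX)_v\|\leq C\sqrt s\,\chi_v$. Since $\bG\succeq cs\bI$, this proves (\ref{eq:rows}) for $\lambda=0$.

Let $\lambda>0$. The matrices $\bH_1=\wh\bX(\bY-\bX_\cU)^T$ and $\bH_2=\bY\bY^T-\bX_\cU\bX_\cU^T$ have rank at most $2d$. Also $\|\bA_{12}-\wh\bX\bX_\cU^T\|\leq C\sqrt n$. Comparing (\ref{eq:obj}) at $\bY$ and at $\bX_\cU$ gives
\[
\|\bH_1\|_F^2+\lambda\|\bH_2\|_F^2\leq2\langle\bA_{12}-\wh\bX\bX_\cU^T,\bH_1\rangle+2\lambda\langle\bE_{22},\bH_2\rangle\leq C\sqrt n\,(\|\bH_1\|_F+\|\bH_2\|_F).
\]
So both Frobenius norms are $O(\sqrt n)$. The bound on $\bH_1$ gives $\|\bY-\bX_\cU\|_F\leq C\sqrt{n/s}$. Moreover, $\|\bY-\bX_\cU\bR\|_F\leq C$ for some $\bR\in\cO_d$. To see this, take $\bR=\bI$ if $u<s$, and use Lemma \ref{lem:proc} with the bound on $\bH_2$ otherwise. It follows that $\bG\succeq cn\bI$ and $\|\bY\|\leq C\sqrt n$. Since the rows of $\bE_{22}$ have norm at most $\sqrt u$, also $\|(\bE_{22}\bY)_v\|\leq C\sqrt u\,\chi_v$. Inserting these bounds in (\ref{eq:stat}) proves (\ref{eq:rows}).

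\emph{Step 3: augmenting cycles.} Suppose that the assignment between graphs $i$ and $j$ fails. As in \cite{knw}, there are then distinct $v_1,\dots,v_k\in\cU$, with $k\geq2$ and $v_{k+1}=v_1$, such that
\[
\sum_t\|Y^{(i)}_{v_t}-Y^{(j)}_{v_{t+1}}\|^2\leq\sum_t\|Y^{(i)}_{v_t}-Y^{(j)}_{v_t}\|^2 .
\]
Put $g_t=Y^{(j)}_{v_{t+1}}-Y^{(j)}_{v_t}$, so that $\sum_tg_t=0$. Expanding the squares gives $\sum_t\|g_t\|^2\leq2\sum_t\langle Y^{(i)}_{v_t}-Y^{(j)}_{v_t}-y,g_t\rangle$ for every vector $y$. By Cauchy--Schwarz,
\[
\sum_t\|g_t\|^2\leq4\sum_t\|Y^{(i)}_{v_t}-Y^{(j)}_{v_t}-y\|^2 .
\]
Take $y=(\bL_i-\bL_j)X_{v_1}$, and let $\Sigma=\sum_{t<k}\|X_{v_{t+1}}-X_{v_t}\|^2$. We have $\|X_{v_t}-X_{v_1}\|^2\leq\min(4,k\Sigma)$ and $\sigma_d(\bL_j)\geq1/2$. So (\ref{eq:rows}) yields a constant $C_1$ with
\[
\Sigma\leq\frac{C_1}N\sum_t\chi_{v_t}^2+\frac{C_1k}s\min(1,k\Sigma).
\]
Let $k_0=\sqrt{s/(2C_1)}$. If $k\leq k_0$, the last term is at most $\Sigma/2$. For larger $k$, we use $\chi_v\geq1$ and $N\geq s$. In both cases,
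\begin{equation}\label{eq:cycle}
\Sigma\leq\frac{2C_1}{N_k}\sum_t\chi^2_{v_t},\qquad\text{where } N_k=N\text{ for }k\leq k_0\text{ and }N_k=s\text{ for }k>k_0 .
\end{equation}
This condition does not involve $i$ or $j$, so no union bound over graphs is needed.

\emph{Step 4: counting cycles.} Split $\bE^{(i)}_{22}$ into its diagonal, strictly upper and strictly lower parts. This gives $\chi_v\leq2+\sum_{l=1}^3\max_i\zeta^{(i)}_{v,l}$, where the three normalized row norms $\zeta^{(i)}_{v,l}$ come from $\bE^{(i)}_{21}$ and the two triangular parts. Given $\bX$ and for fixed $l$, these variables are independent over $v$ and $i$. By Hoeffding's inequality, $\EE[\exp(c(\zeta^{(i)}_{v,l})^2)\mid\bX]\leq2$. Jensen's inequality then gives
\[
\EE\big[\exp\big(c\max_i(\zeta^{(i)}_{v,l})^2/\log(2m)\big)\mid\bX\big]\leq(2m)^{1/\log(2m)}=e .
\]
By independence over $v$ and H\"older's inequality over $l$, with a smaller $c$,
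\[
\EE\Big[\exp\Big(\frac c{\log m}\sum_{t=1}^k\chi_{v_t}^2\Big)\,\Big|\,\bX\Big]\leq C^k .
\]
Apply Markov's inequality, and integrate over $X_{v_k},\dots,X_{v_2}$ in turn using that $f$ is bounded. A fixed cycle satisfies (\ref{eq:cycle}) with probability at most
\[
C^k\,\EE\exp\Big(-\frac{cN_k\Sigma}{2C_1\log m}\Big)\leq\Big[C_2\Big(\frac{\log m}{N_k}\Big)^{d/2}\Big]^{k-1}.
\]
There are at most $u^k$ cycles of length $k$. Choose $c_*\leq1/(2C_2)$, so that $C_2u(\log m/N_k)^{d/2}\leq1/2$ by (\ref{eq:side}). Summing over $k\geq2$, the failure probability is at most
\[
2C_2u^2\Big(\frac{\log m}N\Big)^{d/2}+4u\,2^{-k_0}+Cme^{-cs}.
\]
By (\ref{eq:side}), $n\leq Cs^d$ and $m\leq e^{cs/2}$. The last two terms are therefore $O(n^{-d/2})$, and the first term absorbs them. \qed

\end{document}
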